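# EXACT SMOOTHNESS CONDITIONS FOR THE UNIFORM ERROR ESTIMATES OF A TWO-STEP GAUSS-NEWTON-WERNER METHOD

Claude

*Autonomous unpublished manuscript*

#### Abstract

The known error estimates for the two-step Gauss-Newton-Werner method assume a Lipschitz second derivative. Among $C^1$ mappings $F$ whose Jacobian has full column rank, we determine those for which the estimates hold locally uniformly for all zero-residual data. They are exactly the mappings for which, locally, $F''$ has bounded mean oscillation, $(F'^TF')'$ lies in the Zygmund class, and the distribution $F'^TF'''$ is bounded. Such a Jacobian may be Lipschitz on no open set. We also characterize the uniform order $1+\sqrt2$ for zero residual, and the validity of the estimates for all small residuals.

MSC. 65H10, 65K05, 26B35, 42B35.

Keywords. Gauss-Newton-Werner method, least squares problem, converse theorem, normal matrix, bounded mean oscillation.

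## 1. INTRODUCTION

Let $i\ge j$, let $\Omega\subset\mathbb R^j$ be open, and let $F:\Omega\to\mathbb R^i$ be continuously differentiable, with $F'(x)$ of rank $j$ at every point. These assumptions stand throughout. For data $b\in\mathbb R^i$, consider the problem

$$\min_{x\in\Omega}\tfrac12\|F(x)-b\|^2.\tag{1.1}$$

Write $G=F'^TF'$ for the normal matrix and $A=G^{-1}F'^T$. The two-step Gauss-Newton-Werner method iterates the map $(x,y)\mapsto(x^+,y^+)$ given by

$$z=\frac{x+y}2,\qquad x^+=x-A(z)(F(x)-b),\qquad y^+=x^+-A(z)(F(x^+)-b).\tag{1.2}$$

For $i=j$ this is Werner's method [12].

Let $p$ be a stationary point of (1.1), and put $\alpha=\|F(p)-b\|$ and $d(x)=\|x-p\|$. Iakymchuk, Shakhno and Yarmola [9] studied (1.2) under average Lipschitz conditions on $F'$ and $F''$. Argyros and George [1] improved the constants by restricting the domain of these conditions. Their estimates [1, (2.8), (2.9)] have the form

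$$d(x^+)\le C\big[d(x)^{1+\gamma}+d(x)d(y)+\alpha d(z)\big],\tag{1.3}$$

$$d(y^+)\le C\big[(d(x)+d(y)+d(x^+))\,d(x^+)+\alpha d(z)\big]\tag{1.4}$$

with $\gamma=2$. For $\alpha=0$ they give the order $1+\sqrt2$.

We ask how far the smoothness hypotheses can be weakened. These hypotheses do not involve $b$, so we require the conclusions for all data, uniformly for $p$ in compact sets (Definitions 1 and 2). With all function classes understood locally, the answers are:

(a) The estimates with $\gamma=2$ hold for zero residual if and only if $F''\in\mathrm{BMO}$, $G'$ is in the Zygmund class, and $F'^TF'''\in L^\infty$.

(b) For $1<\gamma<2$, they hold for zero residual if and only if $F'\in C^{0,\gamma/2}$ and $G\in C^{1,\gamma-1}$. The case $\gamma=\sqrt2$ is equivalent to uniform order $1+\sqrt2$.

(c) The estimates with $\gamma=2$ hold for all small residuals if and only if $F'$ and $G'$ are Lipschitz.

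It follows that a Lipschitz second derivative is necessary for the estimates of [1] when $i=j$, and unnecessary when $i>j$. Statement (a) is not the limiting case of (b): under (a), both $F'$ and $G'$ can fail to be Lipschitz on every open set. The necessity statements concern uniform estimates, not the behavior of a single sequence for a single $b$.

For a $\theta$-Hölder Jacobian, the classical theory gives the order $1+\theta$ for Newton's method [10] and for the Gauss-Newton method with zero residual [7]. Deuflhard and Heindl [6] use conditions in which differences of Jacobians are multiplied by a generalized inverse. Manton [11] characterizes quadratic convergence of Newton's method at one critical point. The splitting of $F''$ into tangential and normal parts is familiar from Bates and Watts [2].

The doubling of the Hölder exponent in Lemma 2.4 comes from the theory of isometric immersions. We use the quadratic estimate of Conti, De Lellis and Székelyhidi [4], which builds on [3]; see also [5, Proposition 2.2]. The main new steps are Lemma 2.5, which extracts regularity from the iteration through a fourth difference, and the endpoint analysis in Theorem 2.7.

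Section 2 proves the characterizations. Section 3 treats square systems and gives examples.

## 2. LOCAL CONVERGENCE ANALYSIS

All norms are Euclidean, $U(z,r)$ is the open ball, and $1<\gamma\le2$. Each bound $O(\cdot)$ is uniform when the base point lies in a given compact subset of $\Omega$ and the increments and scales are small enough. Put

$$\Delta_hf(z)=f(z+h)+f(z-h)-2f(z),\qquad D(z,w)=F(z+w)-F(z-w)-2F'(z)w.$$

DEFINITION 1. $F$ satisfies $(E_\gamma)$ if for each compact $K\subset\Omega$ there are $C,R>0$ such that (1.2) is defined and (1.3), (1.4) hold whenever $p\in K$, $b=F(p)$ and $x,y\in U(p,R)$. It satisfies $(E_\gamma^+)$ if the same is true for every $b$ with $F'(p)^T(F(p)-b)=0$ and $\alpha\le R$.

DEFINITION 2. Let $\sigma(x,y)=\max\{d(x),d(y)^{1/\gamma}\}$. The method has *uniform order* $1+\gamma$ if $\sigma(x^+,y^+)\le C\sigma(x,y)^{1+\gamma}$, with the quantifiers of $(E_\gamma)$.

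Uniform order $1+\gamma$ implies convergence with R-order at least $1+\gamma$ from all pairs in a ball about $p$, whose radius is the same for all $p\in K$.

DEFINITION 3. $F$ satisfies the *midpoint condition* $(M_\gamma)$ if

$$F'(z)^TD(z,w)=O(\|w\|^{1+\gamma}).$$

It satisfies the *tangential condition* $(T_\gamma)$ if there are bilinear maps $\Gamma_{z,r}$ such that

$$F'(z)^T\big(F'(z+v)-F'(z)\big)=\Gamma_{z,r}(v,\cdot)+O(r^\gamma)\qquad(\|v\|\le r).$$

Fix a smooth radial probability density $\chi$, positive on $U(0,1)$ and zero elsewhere. Set $\chi_r(t)=r^{-j}\chi(t/r)$, and write $f_r=\chi_r*f$ for the mollification of a mapping $f$. Then

$$\chi_r*f-f=\tfrac12\int\chi_r(t)\Delta_tf\,dt,\qquad f_r-f_s=(\chi_r*f_s-f_s)-(\chi_s*f_r-f_r).\tag{2.1}$$

Direct expansion also gives

$$2\Delta_hF'(z)w=D(z,w+h)+D(z,w-h)-D(z+h,w)-D(z-h,w),\tag{2.2}$$

$$\Delta_hG=F'^T\Delta_hF'+(\Delta_hF')^TF'+\sum_\pm\big(F'(\cdot\pm h)-F'\big)^T\big(F'(\cdot\pm h)-F'\big).\tag{2.3}$$

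If $F\in W^{2,2}$, then Christoffel's identity holds almost everywhere:

$$2\langle\partial_kF,\partial_{mn}F\rangle=\partial_mG_{kn}+\partial_nG_{km}-\partial_kG_{mn}.\tag{2.4}$$

The first two lemmas are standard facts about mollification, in the form we need.

**Lemma 2.1.** *Let $f$ be continuous, $0<\theta\le2$, and $\Delta_hf=O(\|h\|^\theta)$. Then*

$$f-f_r=O(r^\theta),\qquad f_r''=O(r^{\theta-2}),\qquad f_r'-f_s'=O(r^{\theta-1})\quad(r/2\le s\le r).$$

*Moreover, $f\in C^{0,\theta}$ if $\theta<1$, and $f\in C^{1,\theta-1}$ if $\theta>1$.*

*Proof.* The first bound follows from (2.1). The second holds because $\chi_r''$ is even and has integral zero. The third follows from the second by differentiating the last identity in (2.1). Summing over dyadic scales gives $f_r'=O(r^{\theta-1})$ if $\theta<1$. If $\theta>1$, it gives $f\in C^1$ and $f'-f_r'=O(r^{\theta-1})$. To estimate an increment $h$, compare $f$ with $f_r$ for $r=\|h\|$. ∎

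**Lemma 2.2.** *Let $f\in C^1$, let $\ell$ be a linear map, and let $\lambda\ge1$. Suppose that*

$$\|\ell f_s'''(y)\|\le Br^{1/2}s^{-3/2}\qquad(0<s\le r,\ \|y-z\|\le(\lambda+1)r).$$

*Then, with $C$ depending only on $\lambda$, $\chi$ and the dimensions,*

$$\big\|\ell\big(f'(z+v)-f'(z)-f_r''(z)v\big)\big\|\le CBr\qquad(\|v\|\le\lambda r).$$

*Proof.* Let $\psi$ be the radial function supported in the closed unit ball with $\nabla\psi(t)=-t\chi(t)$, and put $\psi_s(t)=s^{-j}\psi(t/s)$. Then $\partial_s\chi_s=s\sum_k\partial_{kk}\psi_s$, so

$$\partial_s(\chi_s*f_s')=2s\sum_k\psi_s*\partial_{kk}f_s'.$$

Integration over $(0,r)$ gives $\|\ell(\chi_r*f_r'-f')\|\le CBr$ on $\bar U(z,\lambda r)$. By (2.1), also $\|\ell(\chi_r*f_r'-f_r')\|\le CBr$ there. It remains to apply Taylor's formula to $\ell f_r'$. ∎

**Lemma 2.3.** *We have $(T_\gamma)\Rightarrow(E_\gamma)\Rightarrow(M_\gamma)$. In addition, $(T_\gamma)$ implies*

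$$F'(z)^T\big(F'(z+h)-F'(z)\big)=O(\|h\|),\qquad F'^T\Delta_hF'=O(\|h\|^\gamma).\tag{2.5}$$

*Proof.* Assume $(T_\gamma)$. Then $\Gamma_{z,2r}-\Gamma_{z,r}=O(r^{\gamma-1})$. Since $\gamma>1$, summation gives $\Gamma_{z,r}=O(1)$, and (2.5) follows.

For $w$ near $p$,

$$\begin{aligned}w-A(z)(F(w)-b)-p={}&-G(z)^{-1}\int_0^1F'(z)^T\big(F'(p+t(w-p))-F'(z)\big)(w-p)\,dt\\&-A(z)(F(p)-b).\end{aligned}\tag{2.6}$$

With $r=\max\{\|p-z\|,\|w-z\|\}$, the integral equals

$$\Gamma_{z,r}\Big(\frac{p+w}2-z,\;w-p\Big)+O(r^\gamma d(w)).$$

For $w=x$, the first argument is $(p-y)/2$, and $r^\gamma\le d(x)^\gamma+d(y)$. For $w=x^+$, both $r$ and the norm of that argument are at most $d(x)+d(y)+d(x^+)$. When $b=F(p)$, this proves (1.3) and (1.4).

Finally, take $y=p=z-w$, $x=z+w$ and $b=F(p)$. Then $x^+-p=-A(z)D(z,w)$, so (1.3) gives $(M_\gamma)$. ∎

**Lemma 2.4.** *If $F'\in C^{0,\gamma/2}$ and $G\in C^{1,\gamma-1}$, then $(T_\gamma)$ holds.*

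*Proof.* We have $F_s''=O(s^{\gamma/2-1})$, $F_s'''=O(s^{\gamma/2-2})$ and $G_s''=O(s^{\gamma-2})$.

The expression $(F'^TF')_s-F_s'^TF_s'$ is unchanged when a constant matrix is subtracted from $F'$. Subtracting $F'(y)$ shows that its second derivatives at $y$ are $O(s^{\gamma-2})$. Hence $(F_s'^TF_s')''=O(s^{\gamma-2})$. Differentiating (2.4) for the mapping $F_s$ now gives $F_s'^TF_s'''=O(s^{\gamma-2})$.

If $s\le r$ and $\|y-z\|\le2r$, then $F'(z)-F_s'(y)=O(r^{\gamma/2})$. Therefore

$$\|F'(z)^TF_s'''(y)\|\le Cr^{\gamma/2}s^{\gamma/2-2}\le Cr^{\gamma-1}\,r^{1/2}s^{-3/2}.$$

Apply Lemma 2.2 with $\ell=F'(z)^T$. ∎

Condition $(M_\gamma)$ says nothing directly about the normal component of $D$. The next lemma recovers that component, with no smoothness assumed beyond $C^1$.

**Lemma 2.5.** *If $(M_\gamma)$ holds, then $D(z,w)=O(\|w\|^{1+\gamma/2})$ and $\Delta_hF'=O(\|h\|^{\gamma/2})$.*

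*Proof.* The second assertion follows from the first by (2.2) with $\|w\|=\|h\|$. For the first, fix $z$ and a unit vector $v$, and set

$$P(t)=F'(z+tv)v,\qquad g=\|P\|^2,\qquad e(t,s)=\langle P(t),\Delta_sP(t)\rangle.$$

Below, $t$ ranges over a neighborhood of $0$, which is shrunk finitely many times. This neighborhood and all constants are independent of $v$ and of $z$ in a compact set.

Since $D(z+tv,rv)=\int_0^r\Delta_sP(t)\,ds$, it suffices to prove $\Delta_sP(0)=O(s^{\gamma/2})$. The hypothesis gives

$$\int_0^re(t,s)\,ds=O(r^{1+\gamma}).\tag{2.7}$$

*A one-sided bound.* Take squared norms in $P(t\pm2s)+P(t)=\Delta_sP(t\pm s)+2P(t\pm s)$ and add the two results. This gives

$$\begin{aligned}\Delta_s\Delta_sg(t)={}&\|\Delta_sP(t+s)\|^2+\|\Delta_sP(t-s)\|^2\\&+4e(t+s,s)+4e(t-s,s)-2e(t,2s).\end{aligned}\tag{2.8}$$

Choose a smooth $\omega\ge0$ supported in $[7,13]\times[\frac12,3]$, with $\omega\ge1$ on $[8,12]\times[1,2]$. For small $r\ne0$ of either sign, define

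$$I(t,r)=\iint\omega(u,a)\,\Delta_{ra}\Delta_{ra}g(t+ru)\,du\,da,$$

$$N(t,r)=\sum_\pm\iint\omega(u,a)\,\|\Delta_{ra}P(t+ru\pm ra)\|^2\,du\,da.$$

After a linear change of variables, each term with $e$ in (2.8) contributes an integral $\iint\tilde\omega(u,a)e(t+ru,|r|a)\,du\,da$. Here $\tilde\omega$ is smooth and compactly supported in $a>0$. Integration by parts in $a$ and (2.7) yield

$$I(t,r)=N(t,r)+O(|r|^\gamma)\ge-C|r|^\gamma.\tag{2.9}$$

*A two-sided bound.* Derivatives of $g$ are taken as distributions and are paired only with smooth kernels. The operator $\Delta_a$ is the second derivative followed by convolution with $(a-|u|)_+$. Hence

$$I(t,r)=r^4\int\varphi(u)g''''(t+ru)\,du$$

for a fixed smooth nonzero $\varphi\ge0$ supported in $[1,19]$. Let $\Phi(u)=c\varphi(u)/u$, with $c>0$ chosen so that $\int\Phi=1$, and put

$$W(t,r)=\int\Phi(u)g'''(t+ru)\,du.$$

By (2.9), $\partial_rW=cr^{-4}I\ge-C|r|^{\gamma-4}$. For a fixed small $r_0>0$, the values $W(t,\pm r_0)$ are bounded, because $g$ is. Integrating over $[r,r_0]$ and over $[-r_0,-r]$, we find

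$$W(t,r)\le Cr^{\gamma-3},\qquad W(t,-r)\ge-Cr^{\gamma-3}\qquad(0<r\le r_0).$$

Let $\kappa(u)=\int\Phi(u+u')\Phi(u')\,du'$ and $\tilde g(t)=\int\kappa(u)g(t+ru)\,du$. Then

$$\tilde g'''(t)=\int\Phi(u)W(t-ru,r)\,du=\int\Phi(u)W(t+ru,-r)\,du.$$

Thus $|\tilde g'''|\le Cr^{\gamma-3}$, and so $\Delta_s\Delta_s\tilde g=O(r^\gamma)$ for $0<s\le3r$. By (2.9),

$$\int\kappa(u)N(t+ru,r)\,du=O(r^\gamma).$$

The kernel $\kappa$ is nonnegative and continuous, and $\kappa(0)>0$. After a shift of $t$, we obtain

$$\int_r^{2r}\int_{t-r}^{t+r}\|\Delta_sP(\tau)\|^2\,d\tau\,ds=O(r^{2+\gamma}).$$

Apply this at the scales $2^{-k}r$, $k\ge1$, covering $[t-r,t+r]$ by $2^k$ intervals each time. The resulting series is geometric, so

$$\int_0^r\int_{t-r}^{t+r}\|\Delta_sP(\tau)\|^2\,d\tau\,ds=O(r^{2+\gamma}).\tag{2.10}$$

*A pointwise bound.* Let $\eta$ be an even smooth probability density supported in $[-1,1]$. Let $\xi$ be even, bounded and supported in $[-1,1]$, with integral zero. Write $\eta_r=r^{-1}\eta(\cdot/r)$, and likewise $\xi_r$. Since $P*\xi_r=\int_0^r\xi_r(s)\Delta_sP\,ds$, the Cauchy-Schwarz inequality and (2.10) give

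$$P*\xi_r*\eta_r=O(r^{\gamma/2}).$$

Put $P^r=P*\eta_r*\eta_r$. The choices $\xi=(u\eta)'$ and $\xi=\eta''$ show that $r\partial_rP^r$ and $r^2(P^r)''$ are $O(r^{\gamma/2})$. Consequently $P-P^r$ and $\Delta_rP^r$ are $O(r^{\gamma/2})$, and so is $\Delta_rP(0)$. ∎

We can now settle the range $\gamma<2$.

**Theorem 2.6.** *For $1<\gamma<2$, each of $(E_\gamma)$, $(M_\gamma)$ and $(T_\gamma)$ is equivalent to*

$$F'\in C^{0,\gamma/2}\quad\text{and}\quad G\in C^{1,\gamma-1}.\tag{2.11}$$

*If $\gamma\le\sqrt2$, then (2.11) is also equivalent to uniform order $1+\gamma$.*

*Proof.* By Lemmas 2.3 and 2.4, the first assertion reduces to $(M_\gamma)\Rightarrow(2.11)$. Lemmas 2.5 and 2.1 give $F'\in C^{0,\gamma/2}$. For $\|w\|=\|h\|$ it follows that

$$F'(z)^TD(z\pm h,w)=F'(z\pm h)^TD(z\pm h,w)+O(\|h\|^{\gamma/2}\|h\|^{1+\gamma/2})=O(\|h\|^{1+\gamma}).$$

By (2.2), $F'^T\Delta_hF'=O(\|h\|^\gamma)$. By (2.3), $\Delta_hG=O(\|h\|^\gamma)$, and Lemma 2.1 gives $G\in C^{1,\gamma-1}$.

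Under $(E_\gamma)$ we have $d(x^+)=O(\sigma^{1+\gamma})$ and $d(y^+)=O(\sigma^{2+\gamma})$, where $\sigma=\sigma(x,y)$. If $\gamma\le\sqrt2$, then $2+\gamma\ge\gamma(1+\gamma)$, so the method has uniform order $1+\gamma$. Conversely, uniform order with $y=p$ gives $(M_\gamma)$, as in Lemma 2.3. ∎

The estimates of [1] correspond to $\gamma=2$. Their characterization uses the following conditions $(\mathcal C)$.

$(\mathcal C_1)$ $F\in W^{2,2}$ and $F''\in\mathrm{BMO}$. That is, the mean square deviation of $F''$ from its mean on $U(z,r)$ is $O(1)$.

$(\mathcal C_2)$ $G\in C^1$ and $G'$ is in the Zygmund class. That is, $\Delta_hG'=O(\|h\|)$.

$(\mathcal C_3)$ The distributions

$$\Theta_{klmn}=\partial_l\langle\partial_kF,\partial_{mn}F\rangle-\langle\partial_{kl}F,\partial_{mn}F\rangle$$

are locally bounded functions.

For a test function $\zeta$,

$$\Theta_{klmn}(\zeta)=-\int\langle\partial_l(\zeta\,\partial_kF),\partial_{mn}F\rangle.\tag{2.12}$$

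This is the pairing of $\partial_{lmn}F\in W^{-1,2}$ with $\zeta\,\partial_kF\in W^{1,2}$. Thus $\Theta$ is symmetric in $l,m,n$, and it is what we mean by $F'^TF'''$.

**Theorem 2.7.** *Each of $(E_2)$, $(M_2)$ and $(T_2)$ is equivalent to the conditions $(\mathcal C)$. When they hold,*

$$F'(z+h)-F'(z)=O\Big(\|h\|\sqrt{\log(1/\|h\|)}\Big).\tag{2.13}$$

*Proof.* We show that all these conditions are equivalent to the three bounds

$$F_r'''=O(1/r),\tag{2.14}$$

$$\langle\partial_{kl}F_r,\partial_{mnq}F_r\rangle=O(1/r)\quad\text{for all indices},\tag{2.15}$$

$$F'^TF_r'''=O(1).\tag{2.16}$$

For given $z$ and $r$, write

$$S=F_r''(z),\qquad S_{kl}=\partial_{kl}F_r(z),\qquad\rho(v)=F'(z+v)-F'(z)-Sv,$$

and let $\rho_n$ be the $n$th column of $\rho$.

*Step 1. The three bounds imply $(T_2)$.* Let $s\le r$, and let $\|v\|$ and $\|y-z\|$ be at most a fixed multiple of $r$. From (2.14) alone we obtain

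$$\rho(v)=O(r),\qquad S-F_s''(y)=O(1+\log(r/s)).\tag{2.17}$$

The first bound is Lemma 2.2 with $\ell$ the identity. For the second, differentiate (2.1) twice to see that $F_s''$ changes by $O(1)$ between comparable scales, and sum.

If (2.15) also holds, then $S_{kl}^TF_s'''(y)=O(s^{-1}(1+\log(r/s)))$. Lemma 2.2 with $\ell=S_{kl}^T$ gives

$$\langle S_{kl},\rho_n(v)\rangle=O(r).\tag{2.18}$$

Now use (2.16) as well. Since $F'(z)=F'(y)-S(y-z)+O(r)$,

$$\|F'(z)^TF_s'''(y)\|\le C+C\frac rs\Big(1+\log\frac rs\Big)\le Cr\cdot r^{1/2}s^{-3/2}.$$

Lemma 2.2 with $\ell=F'(z)^T$ gives

$$F'(z)^T\rho(v)=O(r^2),\tag{2.19}$$

which is $(T_2)$. By Lemma 2.3, $(E_2)$ and $(M_2)$ follow.

*Step 2. $(M_2)$ implies the three bounds.* Lemmas 2.5 and 2.1 give (2.14), and hence (2.17).

Let $H=\partial_{mnq}F_s$ with $s\in\{r,2r\}$, and let $\|t\|\le2r$. The kernel

$$\mu(w)=\partial_{mnq}\chi_s(w+t)+\partial_{mnq}\chi_s(w-t)$$

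is odd and annihilates linear functions. It is supported in $\bar U(0,4r)$ and has $L^1$ norm $O(r^{-3})$. Thus $H(y+t)+H(y-t)=-\frac12\int\mu(w)D(y,w)\,dw$, and $(M_2)$ yields

$$F'(y)^T\big(H(y+t)+H(y-t)\big)=O(1).\tag{2.20}$$

The case $t=0$ is (2.16).

To prove (2.15), fix $k$ and define a vector field $V$ by $V_l(y)=\langle S_{kl},H(y)\rangle$. For $u,v\in\bar U(0,2r)$, put

$$B(u,v)=\langle V(z+u)-V(z+v),u-v\rangle,\qquad\bar y=z+\frac{u+v}2.$$

By (2.17), the vector $\sum_l(u_l-v_l)S_{kl}$ agrees up to $O(r)$ with both

$$2\big(\partial_kF(z+u)-\partial_kF(\bar y)\big)\quad\text{and}\quad-2\big(\partial_kF(z+v)-\partial_kF(\bar y)\big).$$

Using $H=O(1/r)$, then (2.16), and then (2.20), we get

$$B(u,v)=-2\langle\partial_kF(\bar y),H(z+u)+H(z+v)\rangle+O(1)=O(1).$$

Next use the identity

$$\langle\Delta_tV(z),u\rangle=2B(u,0)-B(u,t)-B(u,-t)+\tfrac12B(t,-t)$$

with $\|u\|=r$. It shows that $\Delta_tV(z)=O(1/r)$ for $\|t\|\le2r$, and this holds for both choices of $s$. By (2.1),

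$$\langle S_{kl},\partial_{mnq}F_{2r}(z)-\partial_{mnq}F_r(z)\rangle=O(1/r).$$

Also $F_{2r}''(z)-S=O(1)$. Hence the left side of (2.15) changes by $O(1/r)$ when $r$ is doubled. Summing the geometric series up to a fixed scale proves (2.15).

*Step 3. The three bounds imply $(\mathcal C)$ and (2.13).* By (2.17)–(2.19),

$$G(z+v)=(F'(z)+Sv)^T(F'(z)+Sv)+O(r^2)\qquad(\|v\|\le r).$$

The main term is a quadratic polynomial in $v$. Therefore

$$G_r'''(z)=O(1/r),\qquad\partial_{kk}\operatorname{tr}G_r(z)=2\sum_l\|S_{kl}\|^2+O(1).\tag{2.21}$$

Since $(E_2)$ implies $(E_{3/2})$, Theorem 2.6 gives $G\in C^1$. Lemma 2.2 with $f=G$ then gives $(\mathcal C_2)$. Lemma 2.1 applied to $G'$ yields $G_r''=O(\log(1/r))$. Thus $\|S\|^2=O(\log(1/r))$ by (2.21), and (2.17) gives (2.13).

Let $h=\varepsilon e_k$, where $e_k$ is a coordinate vector. By (2.3) and (2.5),

$$\varepsilon^{-2}\Delta_h\operatorname{tr}G=\sum_\pm\Big\|\frac{F'(\cdot\pm h)-F'}{\varepsilon}\Big\|^2+O(1).$$

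Integrate against $\chi_r(z-\cdot)$ and let $\varepsilon\to0$. The left side converges to $\partial_{kk}\operatorname{tr}G_r(z)$. Hence the difference quotients of $F'$ are locally bounded in $L^2$. So $F\in W^{2,2}$, and the quotients converge locally in $L^2$. Summing over $k$ and using (2.21), we obtain

$$\int\chi_r(z-y)\|F''(y)-S\|^2\,dy=\int\chi_r(z-y)\|F''(y)\|^2\,dy-\|S\|^2=O(1).$$

As $\chi$ is bounded below on $U(0,\frac12)$, this proves $(\mathcal C_1)$.

Finally, let $\|v\|=1$. By (2.5),

$$\Big|\int\zeta\,\langle\partial_kF,\varepsilon^{-2}\Delta_{\varepsilon v}\partial_nF\rangle\Big|\le C\|\zeta\|_{L^1}.$$

Move one difference quotient onto $\zeta\,\partial_kF$ and let $\varepsilon\to0$. By (2.12), the integral tends to $\sum_{l,m}v_lv_m\Theta_{klmn}(\zeta)$. Polarization gives $(\mathcal C_3)$.

*Step 4. $(\mathcal C)$ implies the three bounds.* Write $F''=S+Q$. By $(\mathcal C_1)$, the mean of $\|Q\|^2$ on $U(z,r)$ is $O(1)$. This gives (2.14).

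By (2.4) and $(\mathcal C_2)$, the function $\langle\partial_kF,\partial_{mn}F\rangle$ is in the Zygmund class. Lemma 2.1 and $(\mathcal C_3)$ therefore give

$$\partial_q\big(\langle\partial_{kl}F,\partial_{mn}F\rangle\big)_r(z)=O(1/r).$$

Insert $F''=S+Q$. The term quadratic in $Q$ contributes $O(1/r)$, so

$$\langle S_{kl},\partial_{mnq}F_r(z)\rangle+\langle S_{mn},\partial_{klq}F_r(z)\rangle=O(1/r).\tag{2.22}$$

Fix a list of five indices. Let $Y_{12}$ be the inner product (2.15) with the first and second indices of the list in the first factor and the remaining three in the second. Define $Y_{34},Y_{15},\dots$ in the same way. By (2.22), each bracket in

$$2Y_{12}=(Y_{12}+Y_{34})-(Y_{34}+Y_{15})+(Y_{15}+Y_{23})-(Y_{23}+Y_{45})+(Y_{45}+Y_{12})$$

is $O(1/r)$. This proves (2.15), so (2.17) and (2.18) are available.

Take $\zeta=\chi_r(z-\cdot)$ in (2.12). Since $\int\partial_l(\zeta\,\partial_kF)=0$, condition $(\mathcal C_3)$ gives

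$$-\int\langle\partial_l(\zeta\,\partial_kF),Q_{mn}\rangle=O(1).$$

Substitute $\partial_kF(z+v)=\partial_kF(z)+\sum_qv_qS_{qk}+\rho_k(v)$, and note that $Q_{mn}=\partial_m\rho_n$. The three resulting terms are

$$\langle\partial_kF(z),\partial_{lmn}F_r(z)\rangle,\qquad\sum_q\int\partial_{lm}(\zeta v_q)\,\langle S_{qk},\rho_n\rangle,\qquad-\int\langle\rho_k\,\partial_l\zeta+\zeta Q_{kl},Q_{mn}\rangle.$$

The second is $O(1)$ by (2.18). The third is $O(1)$ by (2.17) and $(\mathcal C_1)$. Hence the first is $O(1)$, which is (2.16). ∎

Nonzero residuals impose one further requirement.

**Proposition 2.8.** *For $1<\gamma\le2$, condition $(E_\gamma^+)$ holds if and only if $F'\in C^{0,1}$ and $G\in C^{1,\gamma-1}$.*

*Proof.* Put $\nu=F(p)-b$, so that $F'(p)^T\nu=0$. Under the stated regularity, Lemma 2.4 gives $(T_\gamma)$. The integral in (2.6) is then estimated as in Lemma 2.3, while

$$A(z)\nu=G(z)^{-1}\big(F'(z)-F'(p)\big)^T\nu=O(\alpha d(z)).$$

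This proves $(E_\gamma^+)$.

Conversely, $(E_\gamma^+)$ implies $(E_\gamma)$. By Theorems 2.6 and 2.7, $(T_\gamma)$ holds, and hence so does (2.5). Thus the projection of $F'(z)-F'(p)$ onto the range of $F'(p)$ is $O(d(z))$.

Taking $x=p$ in (1.3) gives $\|F'(z)^T\nu\|\le C\|\nu\|d(z)$ for all small $\nu$ orthogonal to that range. So the complementary projection is also $O(d(z))$, and $F'$ is locally Lipschitz. Now (2.3), (2.5) and Lemma 2.1 give $G\in C^{1,\gamma-1}$. ∎

## 3. SPECIAL CASES AND APPLICATIONS

**Remark 3.1.** (a) Let $i=j$. Then $F'^T$ is invertible, so (2.5) gives $\Delta_hF'=O(\|h\|^\gamma)$. By Lemma 2.1 and the results above, $(E_\gamma)$ holds if and only if $F\in C^{2,\gamma-1}$. For square systems, the uniform estimates of [1] therefore force a Lipschitz second derivative, and uniform order $1+\sqrt2$ is equivalent to $F\in C^{2,\sqrt2-1}$.

(b) Let $F'(t)=(\cos|t|,\sin|t|)^T$. Then $G\equiv1$ and $F'$ is Lipschitz, so $(E_2^+)$ holds, although $F''$ has a jump. Appending identity and zero components gives such an example whenever $i>j$.

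(c) The restriction $\gamma\le\sqrt2$ in the last part of Theorem 2.6 is needed. For $F(t)=t+t^2$ and $p=b=0$,

$$x^+=\frac{xy}{1+x+y},\qquad y^+=\frac{x^+(x+y-x^+)}{1+x+y}.$$

With $y=x^\gamma$ and $x\downarrow0$ we get $y^+\sim x^{2+\gamma}$. This excludes uniform order $1+\gamma$ for $\gamma>\sqrt2$.

The first example shows that (2.13) is sharp.

**Example 3.2.** Let $\Omega=(-\frac18,\frac18)$. Given $a\in L^2(\Omega)$, put $\phi(t)=\int_0^ta$, and let $\varrho$ solve

$$\varrho''=a^2\varrho,\qquad\varrho(0)=1,\qquad\varrho'(0)=0.$$

Then $\varrho\in C^1$ and $\varrho\ge1$. Define $F:\Omega\to\mathbb R^2$ by $F(0)=0$ and $F'=\varrho u$, where $u=(\cos\phi,\sin\phi)^T$. With $u^\perp=(-\sin\phi,\cos\phi)^T$, we have

$$F''=\varrho'u+a\varrho u^\perp,\qquad G''=2\varrho'^2+2a^2\varrho^2,\qquad\Theta=(\varrho\varrho')'-\varrho'^2-a^2\varrho^2=0.$$

Let $(t_k)$ be dense in $\Omega$, and choose

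$$a(t)=\Big(\sum_{k\ge1}2^{-k}\log\frac1{|t-t_k|}\Big)^{1/2}\ge1.$$

The logarithm belongs to BMO, and hence so does $a^2$. So does $a$, because the square root is Lipschitz on $[1,\infty)$. Multiplication by a Hölder function preserves local BMO, since the means of a BMO function on intervals of length $r$ are $O(\log(1/r))$. Thus $F''$ and $G''$ belong to BMO. The quotient $\Delta_hG'/h$ is the difference of two adjacent means of $G''$, so it is bounded.

The conditions $(\mathcal C)$ hold, and hence so does $(E_2)$. However, for small $h>0$,

$$\|F'(t_k+h)-F'(t_k)\|\ge\tfrac12\int_{t_k}^{t_k+h}a\ge c_kh\sqrt{\log(1/h)},\qquad c_k>0.$$

Also $G''\ge2a^2$. So neither $F'$ nor $G'$ is Lipschitz on any interval. By Proposition 2.8, $(E_2^+)$ fails on every interval.

**Remark 3.3.** None of the conditions $(\mathcal C)$ can be omitted, even for $F\in W^{2,2}$.

(a) In Example 3.2, take instead $a(t)=\operatorname{sign}(t)\sqrt{\log(1/|t|)}$. Then $G''=2\log(1/|t|)+O(1)$ and $\Theta=0$. The means of $F''$ on $(-h,0)$ and $(0,h)$ differ by an unbounded amount, so only $(\mathcal C_1)$ fails.

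(b) Take $a(t)=\log|t|$. Then $F''\in\mathrm{BMO}$, $\Theta=0$ and $G''=2\log^2|t|+O(1)$. The means of $G''$ on $(0,h)$ and $(h,2h)$ differ by an amount of order $\log(1/h)$, so only $(\mathcal C_2)$ fails.

(c) For the scalar function with $F'(0)=1$ and $F''(t)=t\log|t|$, only $(\mathcal C_3)$ fails.

The order $1+\sqrt2$ needs much less than $(\mathcal C)$.

**Example 3.4.** Let $\theta=1/\sqrt2$ and $\phi(t)=\sum_{k\ge0}2^{-\theta k}\cos(2^kt)$. This function is $\theta$-Hölder. By Hardy's theorem [8], there is no $t$ at which $\phi(t+h)-\phi(t)=o(|h|^\theta)$. Put $c(t)=\int_0^t(\cos\phi,\sin\phi)$, and define $F:U(0,\frac12)\subset\mathbb R^3\to\mathbb R^4$ by

$$F(w)=\Big(c(e^{w_1}-1),\ \frac{e-1}2w_2^2+w_2,\ w_3\Big)^T.$$

The normal matrix is analytic, since it coincides with that of [1, Example 3.2]. Also $F'\in C^{0,\theta}$. By Theorem 2.6, the method has uniform order $1+\sqrt2$. Yet $F'$ satisfies a center-Lipschitz condition at no point, and $F''$ exists nowhere.

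Finally, lowering either exponent in (2.11) below its value at $\gamma=\sqrt2$ can slow down entire sequences of iterates.

**Example 3.5.** In both cases below, $p=b=0$.

(a) Let $0<\theta<1/\sqrt2$ and $F(t)=\int_0^t(\cos|s|^\theta,\sin|s|^\theta)^T\,ds$. Then $G\equiv1$ and $F'\in C^{0,\theta}$. For small $x$ and $y$,

$$|x^+|=\int_0^{|x|}\big(1-\cos(s^\theta-|z|^\theta)\big)\,ds\ge\frac14\min_{\tau\in\mathbb R}\int_0^{|x|}(s^\theta-\tau)^2\,ds=c_\theta|x|^{1+2\theta},$$

where $c_\theta>0$. The same integral formula, applied to both substeps, shows that the iterates converge from small starting pairs. If $x_0\ne0$, their R-order is at most $1+2\theta<1+\sqrt2$.

(b) Let $1<\gamma<\sqrt2$ and $F(t)=t+t|t|^\gamma$. Then $F'$ is Lipschitz, $G\in C^{1,\gamma-1}$, and

$$x^+=\frac{x\big((1+\gamma)|z|^\gamma-|x|^\gamma\big)}{F'(z)}.$$

Since $1+\gamma<2^\gamma$, there is $\varepsilon>0$ such that $|x^+|$ is comparable to $|x|^{1+\gamma}$ whenever $x\ne0$ is small and $|y|\le\varepsilon|x|$. By (1.4), the pair $(x^+,y^+)$ satisfies the same conditions. These sequences have exact order $1+\gamma<1+\sqrt2$.
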